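# Learning under Arbitrary Ergodic Noise: Necessary and Sufficient Conditions on the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** No rule estimates the regression function consistently from every stationary ergodic sequence of covariate–response pairs. We determine the covariate processes for which this impossibility disappears, assuming nothing about the noise beyond joint stationarity and ergodicity. A covariate process admits a weakly universally consistent rule if and only if the Bayes risk is a function of the first Baire class on the stationary response processes that can be attached to it. Whenever this holds, slowly refined histograms are such a rule. For Markov covariates the condition says exactly that the chain has no almost invariant sets, and it then yields almost sure consistency. Our main positive result is a single data-driven histogram that is strongly consistent under all ergodic noise, provided the covariates obey the law of large numbers at a known rate, uniform over events. The rate may be arbitrarily slow, and the responses may depend on the entire covariate sequence. Finally, some knowledge of the covariates is indispensable: no rule succeeds for all learnable covariate processes, even with unlimited unlabeled data.

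## 1. Introduction

It has been known since Stone (1977) that independent observations suffice to learn an arbitrary regression function. The ergodic theorem suggests that much less than independence should do, since it guarantees that the average response in any fixed region converges to the right value. Nobel (1999) showed that this is not enough: every rule is inconsistent for some stationary ergodic process. Positive results have therefore restricted either the regression function or the dependence in the noise.

The noise is an awkward place for assumptions. Covariates are often sampled by design, or come from a mechanism that is well understood. The noise consists of everything that was not measured, including slowly varying hidden factors and the effects of earlier covariates. This leads to the following question.

> **For which covariate processes can the regression function be learned under every stationary ergodic response process?**

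We answer it with a necessary and sufficient condition, and both outcomes occur. Under i.i.d. covariates, one rule is almost surely consistent for all such responses. Under an irrational rotation of the circle no rule is consistent, even if it is told the angle. For Markov chains, the dividing line is the presence of almost invariant sets.

We also ask whether one rule can succeed for every covariate process for which some rule succeeds. When the noise is conditionally independent, this can be done by a learner that keeps observing unlabeled covariates (Hanneke, 2021). We prove that under ergodic noise it cannot.

### 1.1 Formal Definitions

Let $\mathcal X$ be a standard Borel space. Throughout, $\mathbb X=(X_t)_{t\in\mathbb Z}$ is a stationary ergodic process on $\mathcal X$ with marginal $\mu$. We write $\mu f=\int f\,d\mu$, and $\mu_n$ for the empirical measure of $X_{1:n}=(X_1,\dots,X_n)$. The norms of $L_2(\mu)$ and $L_1(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_1$.

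A *response process* for $\mathbb X$ is a $[0,1]$-valued process $\mathbb Y$ such that $(\mathbb X,\mathbb Y)$ is stationary and ergodic. Its regression function is $\eta(x)=\mathbb E[Y_0\mid X_0=x]$.

We use two protocols, in the terminology of Hanneke (2021). An *inductive* rule is a sequence of measurable $[0,1]$-valued functions $f_n(X_{1:n},Y_{1:n},x)$, with error
$$L_n=\|f_n(X_{1:n},Y_{1:n},\cdot)-\eta\|^2 .$$
A *self-adaptive* rule also sees the covariates that arrive after training. It is an array of measurable $[0,1]$-valued functions $f_{n,m}(X_{1:m},Y_{1:n},x)$, $m\ge n$, with error
$$L_n=\limsup_{T\to\infty}\frac1T\sum_{m=n}^{n+T-1}\big(f_{n,m}(X_{1:m},Y_{1:n},X_{m+1})-\eta(X_{m+1})\big)^2 .$$

**Definition 1.** A rule is *weakly* (respectively *strongly*) *universally consistent under* $\mathbb X$ if $L_n\to0$ in probability (respectively almost surely) for every response process. The process $\mathbb X$ *admits* weak (strong) universal learning if such a rule exists. A rule is *optimistically universal* if it is weakly universally consistent under every $\mathbb X$ that admits weak universal learning.

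Since $L_n\le1$, weak consistency means $\mathbb EL_n\to0$. Averaging a randomized rule over its internal randomness does not increase $\mathbb EL_n$, by Jensen's inequality and Fatou's lemma. Our negative results therefore cover randomized rules too.

Fix a sequence of sets generating the $\sigma$-algebra of $\mathcal X$, and let $\Pi_k$ be the partition generated by the first $k$ of them, so that $|\Pi_k|\le2^k$. We use the following notation.

- $\mathcal F_k$ is the set of $\Pi_k$-measurable functions into $[-1,1]$.
- $E_k$ is conditional expectation given $\Pi_k$ under $\mu$, set to $0$ on null cells. Thus $\|E_k\eta-\eta\|\downarrow0$.
- The *histogram* $\hat h_{n,k}$ equals, on each cell of $\Pi_k$, the average of the first $n$ responses whose covariates lie in that cell, or $0$ if there are none.

We use standard ergodic theory freely (Petersen, 1983; Gray, 2009). In particular, an ergodic process joined with an independent i.i.d. sequence is ergodic, and stationary functions of an i.i.d. sequence are mixing. A nonnegative stationary sequence satisfies the maximal inequality $\mathbb P(\sup_n\frac1n\sum_{t=1}^n Z_t>a)\le\mathbb EZ_1/a$.

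### 1.2 Summary of the Main Results

Let $\mathcal J$ be the set of laws of stationary processes $(\mathbb X,\mathbb Y)$, not necessarily ergodic, in which $\mathbb X$ has its given law and $Y_t\in\{0,1\}$. Give $\mathcal J$ the coarsest topology for which $P\mapsto\mathbb E_P\Psi(\mathbb X,Y_{-n:n})$ is continuous for every $n$ and every bounded measurable $\Psi$.

Each $P\in\mathcal J$ has an ergodic decomposition $P=\int Q\,w_P(dQ)$. Almost every component $Q$ lies in $\mathcal J$, because $\mathbb X$ is ergodic. Writing $\eta_Q$ for the regression function of $Q$, define the *Bayes risk*
$$R(P)=\int\mathbb E_Q\big(Y_0-\eta_Q(X_0)\big)^2\,w_P(dQ).$$

**Condition 1.** The function $R$ is of the first Baire class: it is the pointwise limit on $\mathcal J$ of a sequence of continuous functions.

This is a property of the law of $\mathbb X$ alone, and it answers our question.

**Theorem 2.** *The following are equivalent.*

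- *(a) $\mathbb X$ satisfies Condition 1.*
- *(b) $\mathbb X$ admits weak universal inductive learning.*
- *(c) $\mathbb X$ admits weak universal self-adaptive learning.*
- *(d) There is a sequence $\kappa_n\to\infty$ such that $\hat h_{n,k_n}$ is weakly universally consistent under $\mathbb X$ whenever $k_n\to\infty$ and $k_n\le\kappa_n$.*

Condition 1 is hard to check directly, so we place it between two elementary conditions. Let
$$\delta_{\mathbb X}(\ell)=\sup_{f:\mathcal X\to[-1,1]}\mathbb E\Big|\frac1\ell\sum_{t=1}^\ell f(X_t)-\mu f\Big| .$$
The supremum, over measurable $f$, is outside the expectation.

**Condition 2.** $\delta_{\mathbb X}(\ell)\to0$ as $\ell\to\infty$.

**Condition 3.** For every $c>0$, $\ \inf\{\mathbb P(X_0\in A,\,X_1\notin A):c\le\mu(A)\le1-c\}>0$, where $\inf\emptyset=\infty$.

Define the pairwise mixing coefficient
$$\alpha_{\mathbb X}(t)=\sup_{A,B}|\mathbb P(X_0\in A,X_t\in B)-\mu(A)\mu(B)| .$$
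The usual covariance bound gives $\delta_{\mathbb X}(\ell)^2\le\frac8\ell\sum_{t=0}^{\ell-1}\alpha_{\mathbb X}(t)$. Hence Condition 2 holds for pairwise independent covariates, and for $\alpha$-mixing covariates with any rate.

**Theorem 3.** *For every sequence $\bar\delta(\ell)\to0$, there is one inductive rule that is strongly universally consistent under every $\mathbb X$ with $\delta_{\mathbb X}\le\bar\delta$.*

**Theorem 4.** *For every $\mathbb X$,*
$$\text{Condition 2}\ \Rightarrow\ \mathbb X\text{ admits strong universal inductive learning}\ \Rightarrow\ \text{Condition 1}\ \Rightarrow\ \text{Condition 3}.$$
*If $\mathbb X$ is a Markov chain, the four statements are equivalent.*

**Corollary 5.** *If $X_{t+1}=\tau(X_t)$ for a measurable map $\tau$, and $\mu$ is nonatomic, then $\mathbb X$ does not admit weak universal learning in either protocol.*

The rule of Theorem 3 uses the bound $\bar\delta$. Unlabeled data cannot replace this knowledge.

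**Theorem 6.** *If $\mathcal X$ is uncountable, no inductive or self-adaptive rule is weakly universally consistent under every $\mathbb X$ with $\alpha_{\mathbb X}(t)\to0$. In particular, there is no optimistically universal rule.*

### 1.3 Related Work

The negative theorem of Nobel (1999) builds on the construction of Adams and Nobel (1998), and its process is chosen after the rule. Corollary 5 gives covariate processes that are fixed in advance and defeat all rules. Theorem 2 identifies every process of this kind.

For general ergodic data, consistency is known under a given Lipschitz constant (Yakowitz, Györfi, Kieffer, and Morvai, 1999) or a given variation bound (Morvai, Kulkarni, and Nobel, 1999). Nobel and Adams (2001) allow any measurable regression function. They require the covariate marginal to be comparable to a known measure, and the noise to be independent of the covariates with known mixing rates.

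The closest positive result is due to Steinwart, Hush, and Scovel (2009). They show that support vector machines are consistent under a law of large numbers, with a regularization sequence that depends on the joint law of covariates and responses. The sequence can be fixed in advance under polynomial mixing rates for the joint process. For stationary data, Theorem 3 needs a rate only for the covariates, and any rate will do. Dependent errors with i.i.d. covariates have been studied by Yang (2001), for Gaussian errors independent of the design, and by Sancetta (2016), for linear prediction. To our knowledge, Theorem 3 is new even for i.i.d. covariates.

Hanneke (2021) introduced self-adaptive and optimistically universal learning. He proved that for squared loss and conditionally independent noise, one self-adaptive rule is consistent under every stationary $\mathbb X$. Corollary 5 and Theorem 6 show that both the learnability and the existence of a single rule depend on that restriction. Arbitrary responses can be handled in *online* learning, where labels keep arriving (Hanneke, 2022; Blanchard and Jaillet, 2023). Corollary 5 shows that such guarantees cannot be converted into estimates of $\eta$.

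Several of our tools have precedents.

- Choosing the model by comparing unlabeled averages appears in Hanneke (2021).
- Baire class conditions for consistency go back to Le Cam and Schwartz (1960).
- The interval covering in Section 3 is familiar from proofs of the ergodic theorem (Katznelson and Weiss, 1982).
- Building cocycles from almost invariant sets is classical (Schmidt, 1980).
- The level set argument in Section 4 is the one behind Cheeger's inequality (Lawler and Sokal, 1988).
- Section 5 uses widely separated time scales, as do Adams and Nobel (1998).

## 2. Condition 1 Characterizes Weak Universal Learning

This section proves Theorem 2.

### 2.1 Basic Lemmas

**Lemma 7.** *The space $\mathcal J$ is compact and metrizable.*

**Proof.** Identify $P$ with the countable family of conditional probabilities $P(Y_{-n:n}=y\mid\mathbb X)$. These lie in the unit ball of $L_\infty$ of the law of $\mathbb X$. The ball is weak\* compact, and it is metrizable because the corresponding $L_1$ is separable. The topology of $\mathcal J$ is the product of these weak\* topologies. A family arises from a member of $\mathcal J$ exactly when it is nonnegative, normalized, consistent in $n$, and compatible with the shift. Each requirement is weak\* closed. ∎

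For $0\le k\le\infty$ put $e_k(P)=\int\|E_k\eta_Q\|^2w_P(dQ)$, where $E_\infty$ is the identity. Then $e_k\uparrow e_\infty$ and $R(P)=P(Y_0=1)-e_\infty(P)$. So Condition 1 says that $e_\infty$ is of the first Baire class.

Let $g_{n,k}$ equal $\frac1{n\mu(C)}\sum_{t=1}^nY_t1_C(X_t)$ on each $C\in\Pi_k$ with $\mu(C)>0$. For fixed finite $k$, these functions are uniformly bounded, and they converge almost surely to $E_k\eta_Q$ under each ergodic $Q$. Thus, for $J\le k<\infty$,
$$e_k(P)=\lim_n\mathbb E_P\|g_{n,k}\|^2,\qquad e_k(P)-e_J(P)=\lim_n\mathbb E_P\|g_{n,k}-g_{n,J}\|^2.\tag{1}$$
The expectations on the right are continuous in $P$.

**Lemma 8.** *Let $K\subseteq\mathcal J$ be closed, with $e_\infty-e_J<\varepsilon$ on $K$. For each finite $k\ge J$ there is $N$ such that $\mathbb E_P\|g_{n,k}-g_{n,J}\|^2\le2\varepsilon$ for all $P\in K$ and $n\ge N$.*

**Proof.** Call this expectation $b_n(P)$. Cut $\{1,\dots,n\}$ into blocks of length $m$ and a shorter remainder. Convexity and stationarity give $b_n\le b_m+Bm/n$, where $B$ depends only on $k$ and $\mu$. By (1), the open sets $\{b_m<\varepsilon\}$ cover $K$. By Lemma 7, finitely many of them suffice. Take $N$ with $Bm/N\le\varepsilon$ for each of these $m$. ∎

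The next lemma puts the two protocols in a common form.

**Lemma 9.** *Suppose $\mathbb X$ admits weak universal learning in either protocol. Then there are measurable maps $G_n=G_n(\mathbb X,Y_{1:n})$ into the unit ball of $L_2(\mu)$ such that $\mathbb E_Q\|G_n-\eta_Q\|\to0$ for every ergodic $Q\in\mathcal J$.*

**Proof.** An inductive rule is already of this form. For a self-adaptive rule, let $\psi_1,\psi_2,\dots$ be dense among the $[0,1]$-valued members of $L_2(\mu)$. Let $d_{n,i}^2$ be the expression defining $L_n$, with $\psi_i$ in place of $\eta$. Let $G_n$ be the first $\psi_i$ with $d_{n,i}\le\inf_jd_{n,j}+1/n$.

By the ergodic theorem and the triangle inequality, almost surely
$$\big|d_{n,i}-\|\psi_i-\eta\|\big|\le\sqrt{L_n}\quad\text{for all }i.$$
Hence $\inf_j d_{n,j}\le\sqrt{L_n}$, and so $\|G_n-\eta\|\le2\sqrt{L_n}+1/n$. ∎

### 2.2 Proof of Theorem 2

If (b) or (c) holds, then Lemma 9 and bounded convergence give $e_\infty(P)=\lim_n\mathbb E_P\|G_n\|^2$ on $\mathcal J$. This proves (a).

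Clearly (d) implies (b). It also implies (c). Indeed, the ergodic theorem applied to the countably many functions $1_C$, $\eta1_C$ and $\eta^2$ shows that the two errors of a histogram agree almost surely.

It remains to deduce (d) from (a). By (1), each function $e_\infty-e_J$ is a pointwise limit of continuous functions $h_n$. Therefore
$$\{e_\infty-e_J<\varepsilon\}=\bigcup_{r,N}\bigcap_{n\ge N}\{h_n\le\varepsilon-1/r\}$$
is a countable union of closed sets. Letting $J$ and $1/\varepsilon$ range over the positive integers, we obtain countably many triples $(K_i,J_i,\varepsilon_i)$ with $K_i$ closed and $e_\infty-e_{J_i}<\varepsilon_i$ on $K_i$. Since $e_J\uparrow e_\infty$, every $P$ belongs to sets $K_i$ with arbitrarily small $\varepsilon_i$.

Choose $N_1<N_2<\cdots$ so that the following hold for $n\ge N_k$:

- the conclusion of Lemma 8 at level $k$, for every $i\le k$ with $J_i\le k$;
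- $\mathbb E\sum_{C\in\Pi_k}|\mu_n(C)-\mu(C)|\le1/k$.

Let $\kappa_n$ be the number of indices $k$ with $N_k\le n$, and let $k_n\to\infty$ with $k_n\le\kappa_n$. For an ergodic $Q\in K_i$,
$$\|g_{n,k_n}-\eta_Q\|\le\|g_{n,k_n}-g_{n,J_i}\|+\|g_{n,J_i}-E_{J_i}\eta_Q\|+\|E_{J_i}\eta_Q-\eta_Q\| .$$
The expectations of the three terms have limits superior at most $\sqrt{2\varepsilon_i}$, $0$, and $\sqrt{\varepsilon_i}$. Since $\varepsilon_i$ can be taken arbitrarily small, $\mathbb E_Q\|g_{n,k_n}-\eta_Q\|\to0$. Moreover,
$$\|\hat h_{n,k}-g_{n,k}\|_1\le\sum_{C\in\Pi_k}|\mu_n(C)-\mu(C)|.\tag{2}$$
As $L_n\le\|\hat h_{n,k_n}-\eta\|_1$, the histogram is weakly consistent for binary responses.

For a general response process, put $Y_t'=1[U_t\le Y_t]$ with independent uniform variables $U_t$. This is a binary response process with the same $\eta$. The conditional expectation of its histogram given $(\mathbb X,\mathbb Y)$ is the histogram of $\mathbb Y$, so Jensen's inequality completes the proof. ∎

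## 3. A Strongly Consistent Rule under Condition 2

We now prove Theorem 3. The responses may be a function of the whole covariate sequence, so no concentration inequality is available for them. We use orthogonality instead. If histograms fit spurious patterns at infinitely many sample sizes, then stationarity makes such patterns recur throughout the sample path at many time scales. Patterns from well separated scales are nearly orthogonal, and a bounded sequence cannot correlate with all of them.

### 3.1 The Learning Rule

Choose integers $1\le\ell_1<\ell_2<\cdots$ with $\bar\delta(\ell_j)\le32^{-j}$, and put $N_j=8^j\ell_j$. Define the moving averages
$$M_jf(t)=\frac1{\ell_j}\sum_{s=t}^{t+\ell_j-1}f(X_s).$$
A level $k\ge1$ *passes* at time $n$ if $n\ge N_k$ and
$$\frac1n\sum_{t=1}^{n-\ell_j+1}|M_jf(t)-\mu_nf|\le4^{-j}\qquad\text{for all }1\le j\le k,\ f\in\mathcal F_k.\tag{3}$$
By convexity it suffices to check the finitely many $\pm1$-valued $f$. Let $\hat k_n$ be the largest level that passes, or $0$ if there is none. The rule outputs $\hat h_{n,\hat k_n}$. Its resolution is chosen without looking at the responses.

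For the analysis, call an interval $I\subset\mathbb Z$ *$k$-regular* if $|I|\ge N_k$ and
$$\sum_{t\in I}|M_jf(t)-\mu f|\le4^{1-j}|I|\qquad\text{for all }1\le j\le k,\ f\in\mathcal F_k .$$
Shifting an interval by $r$ changes the sum of a bounded function $\varphi(X_t)$ over it by at most $2r\sup|\varphi|$. Averaging over $0\le r<\ell_j$ gives
$$\Big|\sum_{t\in I}\varphi(X_t)\Big|\le\sum_{t\in I}|M_j\varphi(t)|+\ell_j\sup|\varphi|.\tag{4}$$

**Lemma 10.** *Suppose $\delta_{\mathbb X}\le\bar\delta$. Almost surely, $\hat k_n\to\infty$, and for all large $n$ the interval $[1,n]$ is $\hat k_n$-regular and*
$$|\mu_n(C)-\mu(C)|\le2\cdot8^{-\hat k_n}\qquad\text{for all }C\in\Pi_{\hat k_n}.\tag{5}$$

**Proof.** For fixed $j$ and $f$, the left side of (3) converges almost surely to $\mathbb E|M_jf(1)-\mu f|\le32^{-j}$. So each level passes at all large times, and $\hat k_n\to\infty$.

For $C\in\Pi_k$ and $n\ge N_k$, inequality (4) gives
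$$|\mu_n(C)-\mu(C)|\le8^{-k}+\frac1n\sum_{t=1}^n|M_k1_C(t)-\mu(C)| .$$
By the maximal inequality, the last term exceeds $8^{-k}$ for some $n$ with probability at most $4^{-k}$. There are at most $2^k$ cells, so the Borel–Cantelli lemma yields (5) for all large $n$.

With $k=\hat k_n$, (5) gives $|\mu_nf-\mu f|\le2\cdot4^{-k}$ on $\mathcal F_k$. Together with (3), for $j\le k$,
$$\frac1n\sum_{t=1}^n|M_jf(t)-\mu f|\le4^{-j}+2\cdot4^{-k}+\frac{2\ell_j}n\le4^{1-j}.\qquad∎$$

### 3.2 Regular Samples Have No Spurious Patterns

Define
$$\Delta_{n,k}=\max_{f\in\mathcal F_k}\Big(\frac1n\sum_{t=1}^nY_tf(X_t)-\mu(\eta f)\Big).$$

**Lemma 11.** *For every response process, almost surely*
$$\max\{\Delta_{n,k}:[1,n]\text{ is }k\text{-regular}\}\to0,$$
*where an empty maximum is $0$.*

**Proof.** Suppose not. Then there is $c\in(0,1)$ such that, with probability greater than $c$, infinitely many $n$ have a level $k$ for which $[1,n]$ is $k$-regular and $\Delta_{n,k}>3c$. Fix an integer $H>30/c^4$. Choose $J_1$ with $2^{-J_1}\le1/H$ and $\|\eta-E_{J_1}\eta\|\le c$.

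*Witnesses.* A *$J$-witness* is a triple $(I,k,g)$ such that $k>J$, the interval $I$ is $k$-regular, $g=f-E_Jf$ for some $f\in\mathcal F_k$, and
$$\sum_{t\in I}Y_tg(X_t)>c|I| .$$
Let $J\ge J_1$. For $f\in\mathcal F_k$ and $g=f-E_Jf$, we have $|\mu(\eta g)|=|\mu((\eta-E_J\eta)f)|\le c$. Taking $f$ to attain $\Delta_{n,k}$ gives
$$\Delta_{n,k}\le\frac1n\sum_{t=1}^nY_tg(X_t)+c+\Delta_{n,J}.$$
Also $\Delta_{n,J}\to0$ almost surely, and $\Delta_{n,k}\le\Delta_{n,J}$ when $k\le J$. Therefore a $J$-witness starts at time $1$ with probability greater than $c$. This remains true if we require its length to be at most a suitable integer $\Lambda(J)$.

Set $J_{i+1}=H\Lambda(J_i)$ for $i<H$. Say that a witness has *type $i$* if it is a $J_i$-witness of length at most $\Lambda(J_i)$. Every witness satisfies $J<k\le N_k\le|I|$. So if $(I,j,g)$ has type $i$ and $(I',k',g')$ has type $i'>i$, then
$$J_1<j\le J_{i'}<k'\qquad\text{and}\qquad|I|\le|I'|/H.\tag{6}$$

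*Covering the sample path.* By the ergodic theorem, we can fix a sample path on which, for each $i\le H$, the starting times of type $i$ witnesses have density greater than $c$ in $\mathbb N$. Scan $t=1,2,\dots$ in order. Whenever $t$ is such a starting time and is not yet covered, select a type $i$ witness starting at $t$. The selected intervals are disjoint and cover all the starting times.

Let $u_i(t)=g(X_t)$ on the interval of each selected witness $(I,k,g)$, and $u_i(t)=0$ elsewhere. Then $|u_i|\le2$. Write $\langle u,v\rangle_T=\frac1T\sum_{t=1}^Tu(t)v(t)$. The selected intervals have bounded length, so
$$\liminf_T\,\langle u_i,\mathbb Y\rangle_T\ge c^2.\tag{7}$$

*Near orthogonality.* Let $i<i'$, and fix a selected witness $(I',k',g')$ of type $i'$. We bound $|\sum_{t\in I'}u_i(t)g'(X_t)|$.

At most two selected type $i$ intervals meet $I'$ without being contained in it. By (6), they contribute at most $8|I'|/H$.

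Now consider the selected type $i$ witnesses $(I,j,g)$ with $I\subseteq I'$ and a given level $j$. For $C\in\Pi_j$ put $\varphi_C=1_Cg'$. By (6), $\varphi_C/2\in\mathcal F_{k'}$. Also $\mu\varphi_C=0$, because $C$ is a union of cells of $\Pi_{J_{i'}}$ and $g'$ has integral zero on each of them. Each $g$ is constant on the cells of $\Pi_j$ and is bounded by $2$. By (4), these witnesses contribute at most
$$2\sum_{C\in\Pi_j}\sum_I\Big|\sum_{t\in I}\varphi_C(X_t)\Big|\le2\sum_{C\in\Pi_j}\Big(\sum_{t\in I'}|M_j\varphi_C(t)|+\sum_I2\ell_j\Big).$$
Regularity of $I'$ bounds the first inner sum by $8\cdot4^{-j}|I'|$. Since $2\ell_j\le2\cdot8^{-j}|I|$, the second is at most $4^{-j}|I'|$. So level $j$ contributes at most $18\cdot2^{-j}|I'|$, and all levels $j>J_1$ together contribute at most $18|I'|/H$.

Summing over the selected intervals $I'$ gives $\limsup_T|\langle u_i,u_{i'}\rangle_T|\le26/H$. Thus $u=\frac1H\sum_iu_i$ satisfies
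$$\limsup_T\,\langle u,u\rangle_T\le\frac4H+\frac{26}H<c^4 .$$
Since $|Y_t|\le1$, this contradicts (7) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 3.** Let $k=\hat k_n$. We have $\|g_{n,k}-E_k\eta\|_1\le\Delta_{n,k}$. By (2) and (5), almost surely for all large $n$,
$$\|\hat h_{n,k}-\eta\|_1\le2\cdot4^{-k}+\Delta_{n,k}+\|E_k\eta-\eta\| .$$
All three terms tend to $0$ almost surely, by Lemmas 10 and 11. ∎

## 4. The Three Conditions Coincide for Markov Chains

Theorems 3 and 2 give the first two implications of Theorem 4. The next two lemmas give the rest.

**Lemma 12.** *Condition 1 implies Condition 3.*

**Proof.** Suppose Condition 1 holds and Condition 3 fails. Then there are $c>0$ and sets $A_i$ with
$$c\le\mu(A_i)\le1-c,\qquad\mathbb P\big(1_{A_i}(X_0)\ne1_{A_i}(X_1)\big)\le2^{-i}.$$
For $S\subseteq\mathbb N$, define binary responses $\mathbb Y^S$ as follows. Let $Y_0^S$ be a fair coin, independent of $\mathbb X$ and the same for all $S$, and set
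$$Y^S_{t+1}-Y^S_t\equiv\sum_{i\in S}\big(1_{A_i}(X_{t+1})-1_{A_i}(X_t)\big)\pmod2 .$$
The sum almost surely has finitely many nonzero terms. Each $Y_t^S$ is again a fair coin independent of $\mathbb X$, so the law $P_S$ of $(\mathbb X,\mathbb Y^S)$ belongs to $\mathcal J$. If $S$ and $S'$ agree on $\{1,\dots,r\}$, then $\mathbb Y^S$ and $\mathbb Y^{S'}$ agree on $[-n,n]$ except with probability at most $2n2^{-r}$. Hence $S\mapsto P_S$ is continuous on $2^{\mathbb N}$.

Take $G_n$ from Theorem 2 and Lemma 9, and let $\varepsilon=\sqrt c/3$. By the ergodic decomposition, the closed sets
$$\{S:\mathbb E_{P_S}\|G_N-G_n\|\le\varepsilon\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
cover $2^{\mathbb N}$. By Baire's theorem, one of them contains every $S$ that agrees on some $\{1,\dots,r\}$ with some $S_0\subseteq\{1,\dots,r\}$. Fix this $N$.

For finite $S$, let $g_S=\sum_{i\in S}1_{A_i}\bmod2$. Then $P_S$ is an equal mixture of the two ergodic laws with $Y_t=g_S(X_t)$ and $Y_t=1-g_S(X_t)$. Letting $n\to\infty$, we find for $S=S_0$ and for $S=S_0\cup\{i\}$, $i>r$, that
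$$\mathbb E_{P_S}\operatorname{dist}\big(G_N,\{g_S,1-g_S\}\big)\le\varepsilon .$$
These two pairs of functions are at distance at least $\sqrt c$ in $L_2(\mu)$. The two response processes give the same $G_N$ with probability at least $1-N2^{-i}$. Hence $(1-N2^{-i})\sqrt c\le2\varepsilon$, which is false for large $i$. ∎

**Lemma 13.** *For a Markov chain, Condition 3 implies Condition 2.*

**Proof.** Let $\mathsf K$ be the transition operator. For $f:\mathcal X\to[-1,1]$, put $\bar f=f-\mu f$ and $f_r=\frac1r\sum_{t=0}^{r-1}\mathsf K^t\bar f$. Expanding the variance gives
$$\mathbb E\Big(\sum_{t=1}^\ell\bar f(X_t)\Big)^2\le2\sum_{r=1}^\ell r\,\mu(\bar ff_r)\le4\sum_{r=1}^\ell r\|f_r\|_1 .$$
It therefore suffices to show that $\sup_f\|f_r\|_1\to0$.

Otherwise there are $a>0$ and arbitrarily large $r$ for which some $g=f_r$ has $\|g\|_1\ge6a$. Since $\mu g=0$ and $|g|\le2$, we have $\mu(g>a)\ge a$ and $\mu(g<0)\ge a$. So each set $A_u=\{g>u\}$ with $0<u<a$ has measure in $[a,1-a]$.

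Next, $|g-\mathsf Kg|=|f-\mathsf K^rf|/r\le2/r$. Hence
$$\mathbb E\big(g(X_0)-g(X_1)\big)^2=2\mu\big(g(g-\mathsf Kg)\big)\le8/r,$$
and consequently
$$\int_0^a\mathbb P(X_0\in A_u,\,X_1\notin A_u)\,du\le\mathbb E|g(X_0)-g(X_1)|\le\sqrt{8/r}.$$
Since $r$ is arbitrarily large, Condition 3 fails with $c=a$. ∎

This completes the proof of Theorem 4.

**Proof of Corollary 5.** The shift on the path space of $\mathbb X$ is ergodic and nonatomic, hence aperiodic. By Rokhlin's lemma there are arbitrarily tall towers covering probability at least $0.9$. The lower half of such a tower is an event $B$ of probability in $[0.4,0.6]$ whose symmetric difference with its shift has arbitrarily small probability. Approximate $B$ in probability by an event depending only on $X_{-m:m}$. Since the dynamics are deterministic, this event has the form $\{X_{-m}\in A\}$ up to a null set. By stationarity, these sets $A$ violate Condition 3 with $c=1/3$. Now apply Theorems 2 and 4. ∎

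## 5. Nonexistence of Optimistically Universal Learning Rules

This section proves Theorem 6. Our final process repeats values over long periods and attaches a fresh random label to each repeated value, so that noise resembles signal. A self-adaptive learner might hope to detect these repetitions in the unlabeled data. We prevent this by showing that harmless processes can imitate them for arbitrarily long times.

By Borel isomorphism we may take $\mathcal X=\{0,1\}^{\mathbb N}$. Let $\lambda$ be the law of independent fair bits.

### 5.1 A Family of Covariate Processes

A *random table with rate $\rho$* is a stationary sequence $\theta_t$ of uniformly random maps between two finite sets. At each step the map is redrawn independently with probability $\rho$, and otherwise kept. Conditioning on the redraw times shows that its values at distinct arguments, read at any times, are independent and uniform. If $\rho>0$, the table is a stationary function of an i.i.d. sequence. If $\rho=0$, it is constant in time.

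A *block* is a process
$$\big(U_t,\ W_t\oplus\theta_t(U_t)\big).$$
The *addresses* $U_t$ are i.i.d. uniform on $\{0,1\}^d$, the *payload* $W_t$ takes values in $\{0,1\}^s$, and $\theta$ is a random table from $\{0,1\}^d$ to $\{0,1\}^s$. The block is *permanent* if its table has rate $0$, and *temporary* otherwise.

A *design* is a finite or infinite list of blocks whose address lengths satisfy $d_i\ge i$. Its payloads are stationary functions of i.i.d. sources, and a payload may use the sources of earlier payloads as well as new ones. The addresses and tables of the blocks are mutually independent, and independent of all payloads. The covariate $X_t$ is the concatenation of the blocks at time $t$, followed by fresh fair bits if the list is finite.

**Lemma 14.** *Replacing any set of blocks by independent fair bits changes the joint law of the payloads and of the covariates at $T$ given times by at most $T^2\sum_i2^{-d_i}$ in total variation. The sum is over the replaced blocks.*

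**Proof.** Except with this probability, each replaced block has distinct addresses at the $T$ times. Given such addresses, the second components of these blocks are uniform and independent of everything else under consideration. ∎

The permanent blocks will carry the following payloads. Let $W^1$ be a sequence of i.i.d. fair bits, let $s_1=1$, and put
$$W_t^{k+1}=\pi^k_t(W^k_t).$$
Here $\pi^k$ is a new independent random table from $\{0,1\}^{s_k}$ to $\{0,1\}^{s_{k+1}}$, with rate $\rho_k>0$ and $s_k\ge k$. Given the processes $W^1,\dots,W^k$, for any two times $t,t'$,
$$W^k_t\ne W^k_{t'}\ \Longrightarrow\ W^{k+1}_t\text{ and }W^{k+1}_{t'}\text{ are independent and uniform.}\tag{8}$$

Call a design *chained* if its permanent blocks, finitely or infinitely many, carry $W^1,W^2,\dots$ in order, and if for each $k$ the tables $\pi^k,\pi^{k+1},\dots$ are independent of the blocks up to and including the one carrying $W^k$.

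**Lemma 15.** *Conditionally on the tables of its permanent blocks, a chained design gives a stationary ergodic $\mathbb X$ with marginal $\lambda$ and $\alpha_{\mathbb X}(t)\to0$.*

**Proof.** Fix these tables. The process is then a stationary function of an i.i.d. sequence, so it is mixing and ergodic. At any one time, the permanent payloads are independent and uniform, and each temporary block is uniform given the rest. Hence the marginal is $\lambda$.

Suppose first that there are infinitely many permanent blocks. Let block $r$ be the permanent block carrying $W^k$, and let $V_t$ be the value of the first $r$ blocks. Note that $V_t$ determines $W_t^k$. Take $t\ne0$ and condition on values of $(V_0,V_t)$ with $W_0^k\ne W_t^k$.

As in Lemma 14, we can replace the later temporary blocks at these two times by fair bits, at a cost of at most $4\cdot2^{-r}$ in total variation. By (8), we can then replace the later permanent blocks by fair bits at a cost of at most $\sum_{j>k}2^{-s_j}\le2^{-k}$.

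For sets $A$ and $B$, let $a(v)$ and $b(v)$ be the probabilities that $v$ followed by fair bits lies in $A$ and in $B$. We have shown that
$$\big|\mathbb P(X_0\in A,X_t\in B)-\mathbb E\,a(V_0)b(V_t)\big|\le4\cdot2^{-r}+2^{-k}+\mathbb P(W^k_0=W^k_t).$$
The process $V$ is finite-valued and mixing. So $\mathbb E\,a(V_0)b(V_t)\to\lambda(A)\lambda(B)$ uniformly in $A$ and $B$, and $\mathbb P(W_0^k=W_t^k)\to2^{-s_k}$. Letting $k\to\infty$ proves the claim.

With finitely many permanent blocks, the same argument applies to any $r$ that includes them all, and only the term $4\cdot2^{-r}$ is needed. For a finite design, let $V$ consist of all the blocks. ∎

### 5.2 Proof of Theorem 6

Suppose a rule is weakly universally consistent under every $\mathbb X$ with $\alpha_{\mathbb X}(t)\to0$. If it is self-adaptive, let
$$Z_{n,T}=\frac1T\sum_{m=n}^{n+T-1}\big|f_{n,m}(X_{1:m},Y_{1:n},X_{m+1})-\tfrac12\big| .$$
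If it is inductive, let $Z_{n,T}=\int|f_n(X_{1:n},Y_{1:n},x)-\frac12|\,\lambda(dx)$. In either case $Z_{n,T}\in[0,\frac12]$ is a function of $(X_{1:n+T},Y_{1:n})$.

Consider an ergodic pair with covariate marginal $\lambda$, with $\alpha_{\mathbb X}(t)\to0$, and with $|\eta-\frac12|$ equal to a constant $z$. Then $\limsup_T|Z_{n,T}-z|\le\sqrt{L_n}$ almost surely. By Fatou's lemma and bounded convergence, every mixture of such pairs with the same $z$ satisfies
$$\lim_{n\to\infty}\limsup_{T\to\infty}|\mathbb EZ_{n,T}-z|=0.\tag{9}$$

For a finite design $D$ and an integer $b\ge0$, a *temporary extension of $(D,b)$* is obtained by appending finitely many temporary blocks with $d_i\ge i+b$. Let $\phi_k:\{0,1\}^{s_k}\to\{0,1\}$ be uniformly random and independent of everything else, and set $Y_t^k=\phi_k(W_t^k)$.

**Claim.** *Let $D$ be a finite chained design with $k$ permanent blocks, and let $b\ge0$. There are a temporary extension $D^*$ of $(D,b)$ and integers $b^*\ge b$, $n\ge k$ and $T_0$ with the following property. Every temporary extension of $(D^*,b^*)$, with responses $\mathbb Y^k$, has $\mathbb EZ_{n,T}\ge0.4$ for all $T\ge T_0$.*

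**Proof of the claim.** Suppose not. Start from $(D,b)$, and run through an enumeration of the pairs $(n,T_0)$ with $n\ge k$. For each pair, pass to a temporary extension that has $\mathbb EZ_{n,T}<0.4$ for some $T\ge T_0$. Then increase $b$ until $(n+T)^22^{-b}\le0.01$.

The union of these designs is chained. By Lemma 14, it has $\liminf_T\mathbb EZ_{n,T}\le0.41$ for every $n\ge k$. However, given $\phi_k$ and the permanent tables, $Y^k_t$ is a fixed binary function of $X_t$. So Lemma 15 shows that (9) holds with $z=\frac12$. This contradiction proves the claim.

*The covariates.* Start with $b=0$ and one permanent block carrying $W^1$. At stage $k$, apply the claim to obtain $D_k^*$, $b_k^*$, $n_k\ge k$ and $T_k$. Choose $s_{k+1}\ge k+1$ and $\rho_k>0$ such that
$$n_j\rho_k+n_j^22^{-s_{k+1}}\le0.01\cdot2^{-k}\qquad\text{for all }j\le k.\tag{10}$$
Using a new table $\pi^k$, append to $D_k^*$ a permanent block carrying $W^{k+1}$, with $d_i\ge i+b_k^*$. Continue with $b=b^*_k$. The union $D_\infty$ is a chained design.

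Fix $k$ and $T\ge T_k$. Truncate $D_\infty$ after many blocks, and give a small positive rate to each remaining permanent block that was appended after $D_k^*$. The result is a temporary extension of $(D_k^*,b_k^*)$. Its law of $(X_{1:n_k+T},Y^k_{1:n_k})$ can be made arbitrarily close in total variation to that of $D_\infty$. This follows from Lemma 14, and from the fact that a table of rate $\rho$ is redrawn in this window with probability at most $(n_k+T)\rho$. Therefore
$$\mathbb EZ_{n_k,T}\ge0.4\quad\text{for }D_\infty\text{ with responses }\mathbb Y^k,\text{ for all }T\ge T_k.\tag{11}$$

*The responses.* Write $t\sim t'$ if $W_t^j=W_{t'}^j$ for all large $j$. This is an equivalence relation on $\mathbb Z$. Toss an independent fair coin for each class, and let $Y_t$ be the coin of the class of $t$. Then $(\mathbb X,\mathbb Y)$ is stationary, also conditionally on the permanent tables.

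Suppose that no table $\pi^j$ with $j\ge k$ is redrawn during $[1,n_k]$, and that no two distinct values in this window are mapped to the same value at any level above $k$. By (8) and (10), this event has probability at least $0.99$. On it, for $t,t'\in[1,n_k]$, we have $t\sim t'$ exactly when $W_t^k=W^k_{t'}$. Thus $Y_{1:n_k}$ and $Y^k_{1:n_k}$ have the same conditional law given the covariates and the tables $\pi^j$. So (11) gives
$$\mathbb EZ_{n_k,T}\ge0.39\quad\text{for }D_\infty\text{ with responses }\mathbb Y,\text{ for all }k\text{ and all }T\ge T_k.\tag{12}$$

Finally we identify the regression function. By (8), $\mathbb P(0\sim t)\le\mathbb P(W_0^k=W_t^k)+2^{-k}$ for every $k$, so $\mathbb P(0\sim t)\to0$. For any measurable set $C$,
$$\mathbb E\Big(\frac1n\sum_{t=1}^n\big(Y_t-\tfrac12\big)1_C(X_t)\Big)^2\le\frac1{4n^2}\sum_{t,t'=1}^n\mathbb P(t\sim t')\to0 .$$
Condition on the permanent tables and pass to ergodic components. Applying the last display to the cells of all the partitions $\Pi_k$ shows that almost every component has $\eta\equiv\frac12$. Its covariate process is the ergodic process of Lemma 15. So (9) holds with $z=0$, contradicting (12) because $n_k\to\infty$.

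Every $\mathbb X$ with $\alpha_{\mathbb X}(t)\to0$ admits strong universal learning by Theorem 3. Hence no rule is optimistically universal. ∎

## 6. Extensions

### 6.1 Classification

For binary responses, the excess risk of a classifier $g$ is $\int|2\eta-1|\,1\big[g\ne1[\eta>\frac12]\big]\,d\mu$.

**Corollary 16.** *There is an inductive classification rule whose excess risk tends to $0$ in probability for every binary response process if and only if $\mathbb X$ satisfies Condition 1.*

**Proof.** Thresholding an estimate $f$ at $\frac12$ gives excess risk at most $2\|f-\eta\|_1$. This proves sufficiency.

Conversely, suppose such a classification rule exists, and let $\mathbb Y$ be any response process. Take independent uniform variables $U_t$. For $q\in[0,1]$, the labels $1[U_t\le(1+Y_t-q)/2]$ form a response process with regression function $(1+\eta-q)/2$. Let $g_n^q$ be the classifier trained on them, and put $f_n=\int_0^1g_n^q\,dq$. Since $\eta=\int_0^11[\eta>q]\,dq$, for every $\varepsilon>0$,
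$$|f_n-\eta|\le2\varepsilon+\frac1\varepsilon\int_0^1|\eta-q|\,1\big[g_n^q\ne1[\eta>q]\big]\,dq .$$
Bounded convergence gives $\mathbb E\|f_n-\eta\|_1\to0$. Averaging over the $U_t$ and applying Theorem 2 gives Condition 1. ∎

### 6.2 Unbounded Responses

Let $\tilde h_n$ be the histogram of Section 3, set to $0$ on the cells with $\mu_n(C)<4^{-\hat k_n}$.

**Corollary 17.** *If $\delta_{\mathbb X}\le\bar\delta$, then $\|\tilde h_n-\eta\|\to0$ almost surely for every real-valued $\mathbb Y$ such that $(\mathbb X,\mathbb Y)$ is stationary and ergodic and $\mathbb EY_0^2<\infty$.*

**Proof.** By (5), for large $n$ the discarded cells have total measure at most $2\cdot2^{-\hat k_n}$. The estimate is linear in the responses, so Theorem 3 gives the claim for bounded $\mathbb Y$.

On the retained cells, (5) gives $\mu(C)\le2\mu_n(C)$. Hence $\|\tilde h_n\|^2\le\frac2n\sum_{t=1}^nY_t^2$ by Jensen's inequality. Split the responses into $Y_t1[|Y_t|\le B]$ and the remainder, and apply this bound to the remainder. Almost surely,
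$$\limsup_n\|\tilde h_n-\eta\|\le(1+\sqrt2)\big(\mathbb E\,Y_0^21[|Y_0|>B]\big)^{1/2}.$$
Let $B\to\infty$ through the integers. ∎

## 7. Open Problems

Our characterization concerns convergence in probability for general covariates, and both modes of convergence for Markov chains. The processes of Section 5 are not Markov. Two questions therefore remain.

- **Open Problem 1.** Does every process satisfying Condition 1 admit strong universal learning?
- **Open Problem 2.** Is there one rule that is universally consistent under every Markov chain satisfying Condition 3?

## References

T. M. Adams and A. B. Nobel. On density estimation from ergodic processes. *Annals of Probability*, 26, 1998.

M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 51, 2023.

R. M. Gray. *Probability, Random Processes, and Ergodic Properties*. Springer, second edition, 2009.

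S. Hanneke. Learning whenever learning is possible: Universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. In *Algorithmic Learning Theory*, 2022.

Y. Katznelson and B. Weiss. A simple proof of some ergodic theorems. *Israel Journal of Mathematics*, 42, 1982.

G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*, 309, 1988.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 1960.

G. Morvai, S. R. Kulkarni, and A. B. Nobel. Regression estimation from an individual stable sequence. *Statistics*, 33, 1999.

A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *Annals of Statistics*, 27, 1999.

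A. B. Nobel and T. M. Adams. Estimating a function from ergodic samples with additive noise. *IEEE Transactions on Information Theory*, 47, 2001.

K. Petersen. *Ergodic Theory*. Cambridge University Press, 1983.

A. Sancetta. Greedy algorithms for prediction. *Bernoulli*, 22, 2016.

K. Schmidt. Asymptotically invariant sequences and an action of $SL(2,\mathbb Z)$ on the 2-sphere. *Israel Journal of Mathematics*, 37, 1980.

I. Steinwart, D. Hush, and C. Scovel. Learning from dependent observations. *Journal of Multivariate Analysis*, 100, 2009.

C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

S. Yakowitz, L. Györfi, J. Kieffer, and G. Morvai. Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *Journal of Multivariate Analysis*, 71, 1999.

Y. Yang. Nonparametric regression with dependent errors. *Bernoulli*, 7, 2001.
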